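\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\D}{\mathrm{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Proof by Jensen's Inequality That Mirror Descent Computes the Petz--R\'enyi Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Cheng showed that the trace power which determines the Petz--R\'enyi capacity of a classical-quantum channel is smooth relative to the entropy, so that mirror descent applies to it. We give a short proof whose only inequality is Jensen's. Pinching and tensor powers produce a separable function that touches the objective from above, and the theorem is read off at the point of contact. The Hessian of the objective is never computed, and one argument covers every order $\alpha\in(0,1)$, with no spectral lower bound. We also derive relative strong convexity and the sublinear and linear rates.
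\end{abstract}

\section{Introduction}
Channel capacities seldom have closed forms, and they are usually evaluated by the iteration of Blahut and Arimoto \cite{Bla72,Ari72}. Arimoto extended it to R\'enyi capacities of classical channels \cite{Ari76}. For the Shannon capacity and its quantum analogues, the iteration can be analyzed as mirror descent on a relatively smooth function \cite{HSF24}.

This note concerns the Petz--R\'enyi capacity, which governs error exponents of classical-quantum (c-q) channels \cite{Dal13,Ren25,LY25}. A c-q channel $W$ assigns a density matrix $W_x$ on $\mathbb{C}^d$ to each letter of a finite alphabet $\cX$. For $\alpha\in(0,1)$ and $p$ in the probability simplex $\Delta$, put
\begin{align*}
I_\alpha(p;W)&\triangleq\frac{\alpha}{\alpha-1}\log\Tr\Big[\Big(\sum_{x}p_xW_x^\alpha\Big)^{1/\alpha}\Big],\\
C_\alpha(W)&\triangleq\max_{p\in\Delta}I_\alpha(p;W).
\end{align*}
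The main theorem of Lai and Cheng \cite[Thm.~1]{LC26} says that the trace in this formula is smooth relative to the negative entropy. Their proof expands the Hessian by the Daleckii--Krein formula and bounds its divided differences through an integral representation. It then applies a weighted Cauchy--Schwarz inequality and a three-factor H\"older inequality. The argument changes at $\alpha=1/3$ and at $\alpha=1/2$. For $\alpha>1/2$ the constant contains a negative power of a smallest eigenvalue.

\noindent\textbf{Contributions.}
We replace these steps by one comparison of function values (Lemma~\ref{lem:major}), proved in full from Jensen's inequality. It bounds the objective by a weighted sum of powers of the coordinates, and only that sum has to be differentiated. This gives the theorem for all orders at once, with the constant $(1-\alpha)/\alpha^2$, which is never larger than that of \cite{LC26}. The lower curvature bound of \cite{LC26} also follows without a formula for the Hessian.

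The closest later work is by Chu and Li \cite{CL26}. The upper bound in their Lemma~14 is equivalent to the first inequality in \eqref{eq:hess} below, so the better constant is already implicit there. They deduce a rate for Arimoto's iteration from a general theory of log-homogeneous objectives, built on convex conjugates and a surrogate problem. Lemma~\ref{lem:major} gives that rate directly (Corollary~\ref{cor:arimoto}). Our comparison rests on the main text of \cite{CL26}; we have not examined the appendix that proves its Lemma~14. Other algorithms, for $\alpha\ge1/2$, appear in \cite{CTL26}.

The ingredients are known. For commuting states, the majorant in Lemma~\ref{lem:major} is Arimoto's \cite{Ari76}. In general the lemma is a form of the Lieb--Thirring inequality \cite{LT76}, which we do not assume. Pinching of tensor powers comes from \cite{HP91,Hay02}, and Sutter, Berta and Tomamichel \cite{SBT17} used it to prove inequalities of Lieb--Thirring type. Our contribution is to reduce relative smoothness to an elementary instance of that method.

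\medskip
Sections~\ref{sec:setup} and~\ref{sec:alg} fix the notation and the iteration. The main theorem is proved in Sections~\ref{sec:analysis} and~\ref{sec:smooth}; its whole proof consists of Lemmas~\ref{lem:convex} and~\ref{lem:major} and the lines under Theorem~\ref{thm:smooth}. Section~\ref{sec:linear} treats the linear rate, and Section~\ref{sec:mix} the safeguard used in \cite{LC26}.

\smallskip
\noindent\textbf{Note.}
The algorithm in \cite{LC26} mixes each mirror-descent iterate with the uniform distribution, whereas its analysis concerns the exact mirror step. We prove the two rates for the exact step. With mixing they need an additive error term: Section~\ref{sec:mix} gives a counterexample and the corrected bounds. The curvature theorems are unaffected.

\section{Setup and Convexity}
\label{sec:setup}
Let $n\triangleq|\cX|\ge2$, $\beta\triangleq1/\alpha>1$ and $A_x\triangleq W_x^\alpha$. For any vector $p\ge0$, normalized or not, write
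\begin{gather*}
M(p)\triangleq\sum_xp_xA_x,\qquad S(p)\triangleq\Tr[M(p)^\beta],\\
v_x(p)\triangleq\Tr[A_xM(p)^{\beta-1}].
\end{gather*}
Thus $\sum_xp_xv_x(p)=S(p)$. At each vertex $e_x$ of $\Delta$ we have $S(e_x)=\Tr[W_x]=1$. Also $M(p)\preceq I$ on $\Delta$.

\noindent\textbf{Standard assumption.}
Discarding the common kernel of the states, we may suppose that $\sum_xA_x\succ0$. Then $M(p)\succ0$ whenever all entries of $p$ are positive, written $p>0$. Since $t^\beta$ is analytic on $(0,\infty)$, the function $S$ is infinitely differentiable at such $p$.

Let $\Delta^\circ\triangleq\{p\in\Delta:p>0\}$. For $\delta\in[0,1/n]$ set
\begin{align*}
\Delta_\delta&\triangleq\{p\in\Delta:p_x\ge\delta\text{ for all }x\},\\
m_\delta&\triangleq\delta\,\lambda_{\min}\Big(\sum_xA_x\Big).
\end{align*}
On $\Delta_\delta$ the spectrum of $M(p)$ lies in $[m_\delta,1]$.

\subsection{Convex Reformulation}
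The next fact is standard \cite[Thm.~2.10]{Car10}. We recall its proof.

\begin{lemma}[Jensen's Inequality for Traces]
\label{lem:convex}
If $f$ is convex on an interval $J$, then $X\mapsto\Tr f(X)$ is convex on the Hermitian matrices with spectrum in $J$.
\end{lemma}

\begin{proof}
Let $(\phi_i)$ be an orthonormal eigenbasis of a convex combination $X=\sum_j\theta_jX_j$. Apply Jensen's inequality to the weights $\theta_j$, and then to the spectral distribution of $X_j$ in $\phi_i$:
\[
f(\ip{\phi_i}{X\phi_i})\le\sum_j\theta_j\ip{\phi_i}{f(X_j)\phi_i}.
\]
Now sum over $i$.
\end{proof}

Hence $S$ is convex, and $S\le1$ on $\Delta$. As $I_\alpha(p;W)=-\frac1{\beta-1}\log S(p)$, finding the capacity amounts to minimizing $S$ over $\Delta$.

\section{The Algorithm}
\label{sec:alg}
\subsection{Mirror-descent update and closed form}
Let $\omega(p)\triangleq\sum_xp_x\log p_x$. Its Bregman divergence on $\Delta$ is the Kullback--Leibler divergence $\KL$. The mirror step on $\Delta_\delta$ with stepsize $1/L$ is
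\begin{equation}
\label{eq:step}
p^{t+1}=\arg\min_{p\in\Delta_\delta}\big\{\ip{\nabla S(p^t)}{p}+L\KL(p\|p^t)\big\}.
\end{equation}
Theorem~\ref{thm:smooth} will show that $\nabla S=\beta v$. The Lagrange conditions then give the formula in Algorithm~\ref{alg:md}. All iterates lie in $\Delta^\circ$.

\begin{algorithm}[!ht]
\caption{Entropic mirror descent on $\Delta_\delta$}
\label{alg:md}
\begin{algorithmic}[1]
\State \textbf{Input:} $W$, $\alpha$, $L>0$, $\delta\in[0,1/n]$, $T\ge1$.
\State Let $p^0$ be uniform.
\For{$t=0,\dots,T-1$}
\State $p_x^{t+1}=\max\{\delta,\;c_t\,p_x^te^{-\beta v_x(p^t)/L}\}$,
\Statex \qquad with $c_t>0$ chosen so that $\sum_xp^{t+1}_x=1$.
\EndFor
\State \textbf{Output:} $I_\alpha(p^T;W)$.
\end{algorithmic}
\end{algorithm}

\subsection{Choice of floor and stepsize}
For $\delta=0$ this is the exponentiated-gradient update of \cite{LC26}. If those iterates stay in some $\Delta_\delta$, as in \cite[Assumption~1]{LC26}, they are also the iterates with floor $\delta$. The choice $\delta=0$ and $L=\beta(\beta-1)$ gives global convergence for every $\alpha$. A positive floor is used only for the linear rate.

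\section{Analysis: A Separable Majorant}
\label{sec:analysis}

\begin{lemma}[Majorant]
\label{lem:major}
Let $(A_x)$ be any finite family of positive semidefinite $d\times d$ matrices with $\sum_xA_x\succ0$. For all $p>0$ and $q\ge0$,
\begin{equation}
\label{eq:major}
S(q)\le U_p(q)\triangleq\sum_xp_xv_x(p)\Big(\frac{q_x}{p_x}\Big)^{\beta},
\end{equation}
with equality at $q=p$.
\end{lemma}

\begin{proof}
The equality is immediate. Write $M=M(p)$ and $N=M(q)$, and let $P_1,\dots,P_\nu$ project onto the distinct eigenspaces of $M$.

\textbf{(i) Pinching.}
We have $N=\sum_jN^{1/2}P_jN^{1/2}$. The $j$th term has the same eigenvalues as $P_jNP_j$, since the two matrices are $XX^\dagger$ and $X^\dagger X$ for $X=N^{1/2}P_j$. Lemma~\ref{lem:convex} with weights $1/\nu$ gives
\[
S(q)\le\nu^{\beta-1}\sum_j\Tr[(P_jNP_j)^\beta].
\]

\textbf{(ii) Scalar Jensen.}
In the range of each $P_j$, choose an orthonormal eigenbasis of $P_jNP_j$. Together these vectors $\phi_i$ form an eigenbasis of $M$. With $a_{xi}\triangleq\ip{\phi_i}{A_x\phi_i}\ge0$, the eigenvalues of $M$ are $\lambda_i=\sum_xp_xa_{xi}>0$. Jensen's inequality for the weights $p_xa_{xi}/\lambda_i$ gives
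\begin{align*}
\sum_j\Tr[(P_jNP_j)^\beta]&=\sum_i\Big(\sum_xq_xa_{xi}\Big)^\beta\\
&\le\sum_{i,x}\lambda_i^{\beta-1}p_xa_{xi}\Big(\frac{q_x}{p_x}\Big)^\beta=U_p(q).
\end{align*}
So $S(q)\le\nu^{\beta-1}U_p(q)$.

\textbf{(iii) Tensor powers.}
Apply this bound to the family $A_{x_1}\otimes\dots\otimes A_{x_k}$ and the vectors $p^{\otimes k}$ and $q^{\otimes k}$. Then $M$ and $N$ become $M^{\otimes k}$ and $N^{\otimes k}$, so $S(q)$ and $U_p(q)$ become their $k$th powers. Every eigenvalue of $M^{\otimes k}$ has the form $\prod_{i=1}^d\lambda_i^{k_i}$ with integers $0\le k_i\le k$. Therefore
\[
S(q)^k\le(k+1)^{d(\beta-1)}\,U_p(q)^k.
\]
Take $k$th roots and let $k\to\infty$.
\end{proof}

\begin{remark}[Relation to Lieb--Thirring]
Let $V$ be the column of blocks $(p_xA_x)^{1/2}$, and put $G=VV^\dagger$ and $R=\bigoplus_x(q_x/p_x)I$. Then \eqref{eq:major} reads $\Tr[(R^{1/2}GR^{1/2})^\beta]\le\Tr[R^\beta G^\beta]$, which is the inequality of \cite{LT76}.
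\end{remark}

\section{Relative Smoothness and Global Convergence}
\label{sec:smooth}

\begin{definition}[Relative curvature \cite{BBT17,LFN18}]
Put $B(q,p)\triangleq S(q)-S(p)-\ip{\nabla S(p)}{q-p}$. On a convex subset of $\Delta$, we call $S$ \emph{$L$-smooth}, respectively \emph{$\mu$-strongly convex}, relative to $\omega$ if
\begin{align}
B(q,p)&\le L\KL(q\|p),\label{eq:upper}\\
\text{respectively}\quad B(q,p)&\ge\mu\KL(q\|p),\label{eq:lower}
\end{align}
for all $q$ and all $p>0$ in that set.
\end{definition}

These are the tangent inequalities of $L\omega-S$ and $S-\mu\omega$, so they hold when those functions are convex. Recall that $\D^2\omega[p](h,h)=\sum_xh_x^2/p_x$.

\begin{theorem}[Relative Smoothness]
\label{thm:smooth}
Let $\beta>1$, $p\in\Delta^\circ$ and $h\in\mathbb{R}^{\cX}$. Then $\nabla S(p)=\beta v(p)$ and
\begin{equation}
\label{eq:hess}
\frac{\D^2S[p](h,h)}{\beta(\beta-1)}\le\sum_xv_x(p)\frac{h_x^2}{p_x}\le\sum_x\frac{h_x^2}{p_x}.
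\end{equation}
In particular, $S$ is $\beta(\beta-1)$-smooth relative to $\omega$ on all of $\Delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:major}, the function $U_p-S$ attains its minimum over the open orthant at $p$. Its gradient there is zero and its Hessian is positive semidefinite. At $p$, the gradient of $U_p$ is $\beta v(p)$, and its Hessian is diagonal with entries $\beta(\beta-1)v_x(p)/p_x$. This proves the gradient formula and the first inequality.

The convex function $S$ lies above its tangent at $p$, and $S(p)\le1$. Hence
\begin{align*}
1=S(e_x)&\ge S(p)+\beta\big(v_x(p)-S(p)\big)\\
&\ge\beta v_x(p)-(\beta-1).
\end{align*}
So $v_x(p)\le1$, which gives the second inequality. It follows that $\beta(\beta-1)\omega-S$ is convex on $\Delta^\circ$, and on $\Delta$ by continuity.
\end{proof}

\begin{remark}[The statement of Lai and Cheng]
The constant in \cite[Thm.~1]{LC26} is $2c_\beta\beta(\beta-1)$ for $\beta\ge2$. For $\beta<2$ it is multiplied by $\lambda_{\min}(M(p))^{\beta-2}$, or by $m_\delta^{\beta-2}$ on $\Delta_\delta$. Here $c_\beta=2^{2-\beta}$ for $2<\beta<3$, and $c_\beta=1/2$ otherwise. Since $2c_\beta\ge1$ and $M(p)\preceq I$, each of these constants is at least $\beta(\beta-1)$.

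Boundary points $p$ are covered too, with $\nabla S=\beta v$ extended by continuity and $0/0=0$. If $h$ or $q$ is nonzero at a letter where $p$ vanishes, then $\sum_xh_x^2/p_x$ or $\KL(q\|p)$ is infinite. Otherwise, delete those letters, restrict to the support of $M(p)$, and apply Theorem~\ref{thm:smooth}. Thus every case of \cite[Thm.~1]{LC26} follows.
\end{remark}

The passage from curvature to rates is the usual one \cite{BBT17,LFN18}. One inequality serves for both rates.

\begin{lemma}[One Step]
\label{lem:step}
Let $u\in\Delta_\delta$. Suppose that \eqref{eq:upper} holds for the pair $(p^{t+1},p^t)$ and \eqref{eq:lower} for the pair $(u,p^t)$. Then
\begin{multline}
\label{eq:onestep}
S(p^{t+1})-S(u)\\
\le(L-\mu)\KL(u\|p^t)-L\KL(u\|p^{t+1}).
\end{multline}
\end{lemma}

\begin{proof}
Write $p=p^t$ and $q=p^{t+1}$. Optimality in \eqref{eq:step} means $\ip{\nabla S(p)+L\log(q/p)}{u-q}\ge0$, that is,
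\begin{multline*}
\ip{\nabla S(p)}{q-u}\\
\le L\big(\KL(u\|p)-\KL(u\|q)-\KL(q\|p)\big).
\end{multline*}
Insert this and the two hypotheses into the identity $S(q)-S(u)=\ip{\nabla S(p)}{q-u}+B(q,p)-B(u,p)$.
\end{proof}

\begin{theorem}[Global Sublinear Rate]
\label{thm:sub}
Run Algorithm~\ref{alg:md} with $L\ge\beta(\beta-1)$, or with any $L>0$ for which \eqref{eq:upper} holds for all pairs $(p^{t+1},p^t)$. Then for every $u\in\Delta_\delta$,
\[
S(p^T)-S(u)\le\frac{L\KL(u\|p^0)}{T}\le\frac{L\log n}{T}.
\]
For $\delta=0$ this applies to a minimizer of $S$ over $\Delta$.
\end{theorem}

\begin{proof}
Since $S$ is convex, \eqref{eq:onestep} holds with $\mu=0$. Taking $u=p^t$ there shows that $S(p^t)$ is nonincreasing. Now sum \eqref{eq:onestep} over $0\le t<T$.
\end{proof}

Minimizing the majorant itself gives Arimoto's iteration. We recover \cite[Cor.~15]{CL26} by telescoping in the manner of \cite{Ari72,Ari76}. Nothing else in this note depends on the result.

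\begin{corollary}[Arimoto's iteration]
\label{cor:arimoto}
Put $s=\beta-1$. Starting from the uniform distribution, let $p_x^{t+1}=p_x^tv_x(p^t)^{-1/s}/Z_t$, where $Z_t$ normalizes. Then $g_t\triangleq C_\alpha(W)-I_\alpha(p^t;W)$ satisfies $g_T\le(2-\alpha)\log n/(\alpha T)$.
\end{corollary}

\begin{proof}
Substitution gives $U_{p^t}(p^{t+1})=Z_t^{-s}$, and Jensen's inequality gives $Z_t\ge S(p^t)^{-1/s}$. By Lemma~\ref{lem:major},
\[
I_\alpha(p^{t+1};W)\ge\log Z_t\ge I_\alpha(p^t;W).
\]
Let $u$ achieve the capacity. H\"older's inequality for traces gives $\sum_xu_xv_x(p^t)\le S(u)^\alpha S(p^t)^{1-\alpha}$. By concavity of the logarithm,
\begin{align*}
&\KL(u\|p^t)-\KL(u\|p^{t+1})\\
&\qquad=-\tfrac1s\sum\nolimits_xu_x\log v_x(p^t)-\log Z_t\\
&\qquad\ge g_{t+1}-(1-\alpha)g_t.
\end{align*}
Summing yields $\alpha Tg_T\le\log n+(1-\alpha)g_0$. Finally $g_0\le\log n$, by the standard bounds $0\le I_\alpha\le\log n$.
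\end{proof}

\section{Relative Strong Convexity and Linear Rate}
\label{sec:linear}
Call $h$ \emph{tangent} if $\sum_xh_x=0$, and write $H=\sum_xh_xA_x$. Let $\gamma$ be the minimum of $\Tr[H^2]$ over tangent $h$ with $\|h\|_2=1$. Put $\kappa_\delta\triangleq1$ for $\beta\le2$ and $\kappa_\delta\triangleq m_\delta^{\beta-2}$ for $\beta>2$. The constant below is that of \cite[Thm.~3]{LC26}.

\begin{theorem}[Relative Strong Convexity on $\Delta_\delta$]
\label{thm:strong}
Let $0<\delta\le1/n$ and $\mu=\beta(\beta-1)\kappa_\delta\gamma\delta$. For $p\in\Delta_\delta$ and tangent $h$,
\[
\D^2S[p](h,h)\ge\mu\sum_x\frac{h_x^2}{p_x}.
\]
Thus $S$ is $\mu$-strongly convex relative to $\omega$ on $\Delta_\delta$.
\end{theorem}

\begin{proof}
Take $0<\delta'<\delta$, so that $p$ lies in the relative interior of $\Delta_{\delta'}$. The function $f(t)=t^\beta-\frac12\beta(\beta-1)\kappa_{\delta'}t^2$ has $f''\ge0$ on $[m_{\delta'},1]$. By Lemma~\ref{lem:convex}, $\Tr f(M(\cdot))$ is convex on $\Delta_{\delta'}$, so
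\[
\D^2S[p](h,h)\ge\beta(\beta-1)\kappa_{\delta'}\Tr[H^2].
\]
Let $\delta'\uparrow\delta$, and use $\Tr[H^2]\ge\gamma\|h\|_2^2\ge\gamma\delta\sum_xh_x^2/p_x$.
\end{proof}

\begin{theorem}[Linear Convergence in KL]
\label{thm:lin}
Let $L,\mu>0$ be constants of relative smoothness and relative strong convexity on $\Delta_\delta$, and let $p^\star$ minimize $S$ over $\Delta_\delta$. The iterates of Algorithm~\ref{alg:md} satisfy
\[
\KL(p^\star\|p^{t+1})\le\Big(1-\frac\mu L\Big)\KL(p^\star\|p^t).
\]
If $\gamma,\delta>0$ and $L=\beta(\beta-1)$, the factor can be taken to be $1-\kappa_\delta\gamma\delta$.
\end{theorem}

\begin{proof}
The left side of \eqref{eq:onestep} is nonnegative for $u=p^\star$. The explicit factor comes from Theorems~\ref{thm:smooth} and~\ref{thm:strong}.
\end{proof}

\section{The Mixing Safeguard}
\label{sec:mix}
Fix $0<\delta<1/n$ and put $\theta=n\delta$. The algorithm of \cite{LC26} takes the mirror step over $\Delta$ from $p^t$ to a point $\tilde p^{t+1}$, and then sets
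\begin{equation}
\label{eq:mix}
p^{t+1}=(1-\theta)\tilde p^{t+1}+\delta\mathbf 1.
\end{equation}

\subsection{An error term is necessary}
Let $W_1=\operatorname{diag}(1,0)$, $W_2=\operatorname{diag}(0,1)$ and $W_3=I/2$. With $c=2^{-\alpha}>1/2$,
\[
S(p)=(p_1+cp_3)^\beta+(p_2+cp_3)^\beta.
\]
Here $\gamma>0$, because $H=0$ and $\sum_xh_x=0$ force $(1-2c)h_3=0$ and then $h=0$. For fixed $p_3$, the minimum of $S$ is $2(\frac12+(c-\frac12)p_3)^\beta$, which increases strictly with $p_3$. So the minimizer over $\Delta$ has $p_3=0$, and the minimizer $p^\star$ over $\Delta_\delta$ has $p_3^\star=\delta$.

Every iterate of \eqref{eq:mix} has $p_3^t\ge\delta$, so $S(p^t)-\min_\Delta S$ stays bounded away from zero. The update is continuous on $\Delta_\delta$ and sends $p^\star$ to a point whose third coordinate exceeds $\delta$, so the iterates cannot converge to $p^\star$ either. Hence \cite[Thms.~2 and~4]{LC26} do not hold literally for \eqref{eq:mix}.

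\subsection{Rates with mixing}
\begin{corollary}[Safeguarded iteration]
Let $L\ge\beta(\beta-1)$ and $\varepsilon=\theta-L\log(1-\theta)$. Take $\mu$ from Theorem~\ref{thm:strong}, and let $p^\star$ minimize $S$ over $\Delta_\delta$. For every $u\in\Delta$, the iterates \eqref{eq:mix} satisfy
\begin{align*}
\min_{1\le t\le T}S(p^t)-S(u)&\le\frac{L\KL(u\|p^0)}T+\varepsilon,\\
\KL(p^\star\|p^{t+1})&\le\Big(1-\frac\mu L\Big)\KL(p^\star\|p^t)+\frac\varepsilon L.
\end{align*}
\end{corollary}

\begin{proof}
Convexity and $0\le S\le1$ give $S(p^{t+1})\le S(\tilde p^{t+1})+\theta$. Since $p^{t+1}\ge(1-\theta)\tilde p^{t+1}$,
\[
\KL(u\|p^{t+1})\le\KL(u\|\tilde p^{t+1})-\log(1-\theta).
\]
Apply Lemma~\ref{lem:step}, with floor zero, to the step from $p^t$ to $\tilde p^{t+1}$. It follows that \eqref{eq:onestep} holds for \eqref{eq:mix} with $\varepsilon$ added on the right, whenever \eqref{eq:lower} holds for $(u,p^t)$. For the first claim, use this with $0$ in place of $\mu$ and sum over $t$. For the second, take $u=p^\star$.
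\end{proof}

\section{Conclusion}
Arimoto's majorant extends to noncommuting outputs because pinching costs only a polynomial factor on tensor powers. Comparing second derivatives at the point of contact then gives the relative smoothness theorem of Lai and Cheng for every $\alpha\in(0,1)$. Convexity of trace functions gives the lower curvature bound, and a single one-step inequality turns the two bounds into convergence rates.

\end{document}
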